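\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\vol}{vol}

\title{\LARGE \bf
The Price of Continuity in Robust Safe Reinforcement Learning
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Robust safe reinforcement learning trains a neural policy against an adversary, with the aim of recovering the maximal robust invariant set. A neural policy is continuous, and the safest policy need not be. This paper determines the worst-case cost of that restriction for finely sampled control-affine systems, under structural assumptions that cover fully actuated mechanical systems. First, we prove a collapse theorem. From any compact safe set one can remove obstacles of arbitrarily small volume, placed at random, so that discontinuous policies lose almost none of the states that were safe with a margin, while every continuous policy becomes no better than cancelling the disturbance outright. This holds for all network sizes and for policies with memory. If the disturbance cannot be cancelled, then, however weak it is, no continuous policy keeps even one state safe. Second, we prove a matching converse and obtain an exact criterion: neural policies are lossless on all safe sets if and only if the reflected disturbance set is a Minkowski summand of the input set. For a box of $m$ inputs and a ball of disturbances, continuity costs exactly a factor $\sqrt m$ in the tolerable disturbance.
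\end{abstract}

\section{Introduction}

A policy trained by reinforcement learning (RL) in a simulator must remain safe under forces that the simulator left out. The states from which this is possible form the maximal robust invariant set \cite{blanchini}. Li, Hu, Li, Cheng and Wang \cite{li} compute this set by policy iteration on a discounted safety game, and they prove monotone convergence for finite state and action spaces. For continuous systems they replace both players by neural networks. Adversarial training of neural policies is also the basis of \cite{isaacs}, \cite{dual} and \cite{oh}. Before asking whether such training converges, one should ask whether its goal is attainable. Is there any network that is safe on nearly all of the maximal robust invariant set?

Two lines of earlier work bear on this question. The first concerns topological obstructions. Barabanova and Subbotin showed that some differential games are won by a discontinuous feedback and by no continuous one \cite{barabanova}, \cite{krasovskii}. Connectedness arguments of the kind used below are familiar from obstacle avoidance \cite{sanfelice} and arbiter design \cite{lamport}. Recent work gives Brockett-type obstructions to keeping a prescribed set invariant \cite{kvalheim}, \cite{desa}, and converse theorems for sets that already have a Lipschitz safe controller \cite{mestres}. The second line starts with Pontryagin's first direct method \cite{pontryagin}, which spends part of the input on cancelling the disturbance and steers with the rest. This is the simplest robust design, and it is usually conservative. A classical sufficient condition for its optimality, called complete sweeping, is that one player's action set be a Minkowski summand of the other's \cite{gusyatnikov}.

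However, these results do not say how much a continuous policy can lose against an adversary, or for which systems it loses nothing. One might expect a steep network to fail only on a thin set of initial states near a switching surface. The difficulty is that an adversary can steer the system into that set.

This paper answers both questions by showing that the two lines of work meet. In the worst case over safe sets, continuous policies have exactly the power of Pontryagin's method. The key idea is to use obstacles of codimension two. A discontinuous policy passes such an obstacle on whichever side is nearer, at negligible cost. A continuous policy must pass on the same side for every disturbance. Many obstacles therefore force its trajectory to be independent of the disturbance, which means that it cancels the disturbance.

The paper makes three contributions.
\begin{itemize}
\item We prove that thin obstacles reduce all continuous policies to disturbance cancellation and leave discontinuous policies essentially unaffected (Theorem \ref{thm:collapse}). The constraints are static and the horizon is infinite.
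\item We give a necessary and sufficient condition for neural policies facing one disturbance set to match arbitrary policies facing a larger one (Theorems \ref{thm:attain} and \ref{thm:criterion}). In particular, complete sweeping is necessary for neural policies to be lossless. We know of no earlier characterization of this kind.
\item We evaluate the condition on standard tasks. The action sets in all three experiments of \cite{li} satisfy it. It fails if the square disturbance set of the quadrotor is replaced by a disc, or if any torque acts on the pole of the cart-pole.
\end{itemize}

\section{Preliminaries}

\subsection{Robust Invariant Sets}

Let $F(x,v)=f(x)+g(x)v$, where $x\in\R^n$, $v\in\R^m$, and $f,g$ are smooth. For a time step $\tau>0$, consider
\begin{equation}
\label{eq:system}
x_{k+1}=x_k+\tau F(x_k,u_k+a_k),\quad u_k\in\cU,\ a_k\in\cA .
\end{equation}
The input set $\cU$ and the disturbance set $\cA$ are nonempty compact convex subsets of $\R^m$. They may lie in different subspaces, so unmatched disturbances are included. We also fix a compact convex set $\cA^+\supseteq\cA$. Continuous policies will face $\cA$, and the policies they are compared with will face $\cA^+$. The basic case is $\cA^+=\cA$.

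The safe set $X=\{x\mid h(x)\ge0\}$ is compact. The maximal robust invariant set consists of the states from which some policy $\pi:\R^n\to\cU$ keeps the system in $X$ forever under all disturbances. Memory of past states and disturbances does not enlarge it, because the states from which a policy with memory succeeds themselves form a robust invariant set.

We only ask a network to protect states that are safe with a margin. Open and closed balls are written $B$ and $\bar B$.

\begin{definition}[strict safety]
A compact set $K$ is strictly safe in $X$ against $\cA^+$ if there is $\varepsilon\in(0,1]$ with the following property. For each $\tau\le\varepsilon$, some policy, continuous or not, ensures $\bar B(x_k,\varepsilon)\subseteq X$ for all $k\ge0$ whenever $x_0\in K$ and
\begin{equation}
\label{eq:perturbed}
x_{k+1}=x_k+\tau F(x_k,u_k+a_k)+\tau w_k
\end{equation}
with $a_k\in\cA^+$ and $|w_k|\le\varepsilon$.
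\end{definition}

\subsection{Disturbance Cancellation}

The net inputs that can be produced whatever the disturbance form the Pontryagin difference
\begin{equation}
\cC=\bigcap_{a\in\cA}(\cU+a)=\{c\mid c-\cA\subseteq\cU\}.
\end{equation}
Sums and differences of sets are taken elementwise. The reduced system is the undisturbed system
\begin{equation}
\label{eq:reduced}
\dot x=F(x,c),\qquad c(t)\in\cC .
\end{equation}

\begin{definition}[Pontryagin sets]
$S_p(X)$ is the set of states from which some solution of (\ref{eq:reduced}) stays in $X$ forever. $S_p^\circ(X)$ is the set of states from which some solution stays forever in a compact subset of $\inte X$, with inputs in a compact subset of $\inte\cC$.
\end{definition}

If $\cC$ is empty, both sets are empty.

\section{Collapse of Continuous Policies}

Our negative result applies to a class much wider than feedforward networks.

\begin{definition}[continuous policies]
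A continuous policy from a state $x_0$ is a sequence of continuous maps $\pi_k:\cA^{k+1}\to\cU$, applied as $u_k=\pi_k(a_0,\dots,a_k)$. The set $S_c^\tau(X)$ consists of the states from which some continuous policy keeps (\ref{eq:system}) in $X$ for all disturbance sequences in $\cA$.
\end{definition}

Every continuous function of the state history induces such a policy. This includes recurrent networks and transformers with continuous activations. The policy may depend arbitrarily on time and on the initial state, and it may even observe the current disturbance.

Let $E=\{x\mid f(x)\in\operatorname{range}g(x)\}$ be the set of states at which some $v\in\R^m$ holds the system at rest.

\begin{assumption}[drift]
\label{as:drift}
The matrix $g(x)$ is injective for every $x$. There is a smooth vector-valued map $\nu$ that vanishes on $E$, with $D\nu(x)g(x)$ injective for $x\in E$.
\end{assumption}

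Every mechanical system $\ddot q=F_0(q,\dot q)+G(q,\dot q)v$ with injective $G$ satisfies this assumption, with $\nu=\dot q$. Full actuation is not needed. The condition on $\nu$ is vacuous when $E$ is empty.

\begin{assumption}[authority]
\label{as:width}
In at least one direction, $\cU$ is strictly wider than $\cA^+$. That is, for some $e\in\R^m$,
\[
\max_{u,u'\in\cU}e\cdot(u-u')>\max_{a,a'\in\cA^+}e\cdot(a-a').
\]
\end{assumption}

The obstacles are thickened pieces of affine subspaces of codimension two.

\begin{definition}[wires]
A wire is a tuple $(\bar x,R,\sigma,\lambda)$, where $\bar x\in\R^n$, $R>0$ and $\sigma,\lambda$ are affine functions, such that for some $u^+,u^-\in\cU$,
\begin{equation}
\label{eq:wire}
\begin{aligned}
\nabla\sigma\cdot F(x,u+a)&>0,\\
\pm\nabla\lambda\cdot F(x,u^\pm+a)&>0
\end{aligned}
\end{equation}
for all $x\in\bar B(\bar x,2R)$, $u\in\cU$ and $a\in\cA^+$. The wire occupies the set
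\[
\Gamma=\{x\in\bar B(\bar x,R)\mid\sigma(x)=\lambda(x)=0\}.
\]
\end{definition}

Thus the state crosses $\{\sigma=0\}$ whatever the players do, and the protagonist can push $\lambda$ in either direction. The tuples form an open subset of a Euclidean space, which is nonempty under our assumptions. Fix any sequence of wires $\Gamma_1,\Gamma_2,\dots$ whose tuples are dense in this set. Independent samples from a positive density have this property almost surely. Define
\[
X_{N,\delta}=\{x\in X\mid\dist(x,\Gamma_i)\ge\delta\text{ for all }i\le N\}.
\]

\begin{theorem}[collapse]
\label{thm:collapse}
Suppose Assumptions \ref{as:drift} and \ref{as:width} hold, and let $X$ be compact.
\begin{enumerate}
\item Let $K$ be strictly safe in $X$ against $\cA^+$ and disjoint from $\Gamma_1,\dots,\Gamma_N$. Then $K$ is strictly safe in $X_{N,\delta}$ against $\cA^+$ for all sufficiently small $\delta>0$.
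\item For every $\eta>0$ there is $N$ such that, for every $\delta>0$ and all sufficiently small $\tau$,
\begin{equation}
\label{eq:collapse}
S_c^\tau(X_{N,\delta})\subseteq S_p(X)+B(0,\eta).
\end{equation}
In particular, $S_c^\tau(X_{N,\delta})$ is empty if $\cC$ is empty.
\end{enumerate}
\end{theorem}

All theorems are proved in the Appendix.

Wires have volume zero. Hence the safe set and any strictly safe set lose as little volume as we like. Continuous policies, in contrast, lose everything that cancellation does not already achieve. Neither $N$ nor the threshold on $\tau$ depends on the policy, so a larger network or a larger Lipschitz constant does not help.

\begin{remark}[stochastic policies]
Suppose that a randomized policy is continuous for each value of its seed, as is the actor in soft actor-critic \cite{sac}. Suppose also that it is almost surely safe from $x_0$ for each fixed disturbance sequence. Then almost every seed is safe for a countable dense set of finite sequences. Since the safe set is closed, such a seed is safe for all sequences. So $x_0\in S_c^\tau$, and (\ref{eq:collapse}) applies.
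\end{remark}

\begin{remark}[barrier functions]
Let $b$ be a $C^1$ function whose set $\{b\ge0\}$ lies in the safe set. Suppose that $\max_{u\in\cU}\min_{a\in\cA}\nabla b\cdot F(x,u+a)>0$ wherever $b=0$. Step 3 in the proof of Theorem \ref{thm:attain} gives $\{b\ge0\}\subseteq S_c^\tau$ for small $\tau$. Strict robust control barrier functions of class $C^1$, whether polynomial or neural, therefore obey the same bound.
\end{remark}

\section{Exact Criterion for Neural Policies}

We now show that one stationary network attains what cancellation attains, on almost all initial states at once.

\begin{assumption}[controllability]
\label{as:control}
The set $\cC$ has nonempty interior. The linearization of $\dot x=F(x,v)$ along any solution of (\ref{eq:reduced}) is controllable on every time interval of positive length.
\end{assumption}

The second condition holds for controllable linear systems and for fully actuated mechanical systems.

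\begin{theorem}[attainment]
\label{thm:attain}
Suppose Assumption \ref{as:control} holds. Let $K\subseteq S_p^\circ(X)$ be compact and let $\eta>0$. There are a compact set $\Omega\subseteq\inte X$ with $\vol(K\setminus\Omega)<\eta$ and a ReLU network $\pi:\R^n\to\cU$ that keeps $\Omega$ invariant against $\cA$ for all sufficiently small $\tau$. The invariance persists under sufficiently small perturbations $w_k$ as in (\ref{eq:perturbed}).
\end{theorem}

The two theorems yield a dichotomy whose criterion involves only the action sets.

\begin{theorem}[exact criterion]
\label{thm:criterion}
Suppose Assumptions \ref{as:drift} and \ref{as:width} hold, and consider the inclusion
\begin{equation}
\label{eq:criterion}
\cU\subseteq\cC-\cA^+ .
\end{equation}
\begin{enumerate}
\item Suppose (\ref{eq:criterion}) and Assumption \ref{as:control} hold. Let $K$ be strictly safe against $\cA^+$ in a compact set $X$, and let $\eta>0$. Then one ReLU network keeps all of $K$, except for volume less than $\eta$, safe against $\cA$ for all sufficiently small $\tau$.
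\item Suppose (\ref{eq:criterion}) fails. Let $X$ be any compact set in which some ball is strictly safe against $\cA^+$. Then there are a compact set $X'\subseteq X$ and a ball $K$, strictly safe in $X'$ against $\cA^+$, such that $K\cap S_c^\tau(X')=\emptyset$ for all sufficiently small $\tau$.
\end{enumerate}
\end{theorem}

Call neural policies \emph{lossless} if the conclusion of the first part holds with $\cA^+=\cA$ for all $X$, $K$ and $\eta$. We always have $\cC-\cA\subseteq\cU$, and $\cC$ is the largest set with this property. So in this case (\ref{eq:criterion}) says that $\cU=\mathcal D+(-\cA)$ for some compact convex set $\mathcal D$.

\begin{corollary}[lossless policies]
Suppose Assumptions \ref{as:drift}--\ref{as:control} hold with $\cA^+=\cA$, and some ball is strictly safe in some compact set. Neural policies are lossless if and only if $-\cA$ is a Minkowski summand of $\cU$.
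\end{corollary}

\begin{remark}[remedy]
The loss disappears if the actor is replaced by a maximization of the critic over finitely many inputs. Let $K$ be strictly safe with margin $\varepsilon$, and fix $\tau\le\varepsilon$. Let $S\supseteq K$ be the maximal robust invariant set of (\ref{eq:perturbed}) in $X$, and put $S^-=\{x\mid\bar B(x,\tau\varepsilon)\subseteq S\}$. The function
\[
Q(x,u)=-\max_{a\in\cA^+}\dist\big(x+\tau F(x,u+a),S^-\big)
\]
is continuous, and $\max_uQ(x,u)=0$ on $S$. Choose a finite input grid that loses at most $\tau\varepsilon/4$ in this maximum, and a network within $\tau\varepsilon/4$ of $Q$ on $X\times\cU$. The greedy input has $Q>-\tau\varepsilon$ on $S$, so it keeps $S$ invariant for (\ref{eq:system}).
\end{remark}

\section{Examples}

\subsection{A wall with holes}

The loss can occur with thick obstacles and an ordinary time step. A vehicle moves forward with $\dot s=1$ and sideways with $\dot y=u+a\in\R^2$, starting at the origin. Let $\cU=[-1,1]^2$ and let $\cA$ be the disc of radius $1/2$. Let $1/\tau\ge6$ be an integer, for example $\tau=0.005$. A wall occupies $5\le s\le6$. It has 24 square holes of side $1/2$, centered at the points of
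\[
\{2,\dots,6\}^2\setminus\{(2,2)\}.
\]

A discontinuous policy passes the wall. It applies $u=(1,1)$ until $s=4$. Then $y$ is within distance $2$ of $(4,4)$, so one coordinate is at least $4-\sqrt2>2.5$. A nearest integer point $p$ is therefore the center of a hole. From then on the policy applies $u_i=\operatorname{sign}(p_i-y_i)$. Each step replaces the error $|p_i-y_i|$ by at most $\max\{|p_i-y_i|-\tau/2,\,3\tau/2\}$, so the error is at most $1/4$ from $s=5$ onward.

No continuous policy passes the wall. The position at $s=5$ is a continuous function of a constant disturbance $a\in\cA$. If it always lies in a hole, it always lies in the same hole, whose center has some coordinate $p_i\ge3$. But the disturbance with $a_i=-1/2$ gives $y_i\le2.5<p_i-1/4$.

Consequently the safety game between a neural protagonist and a neural adversary has no saddle point here. Each protagonist loses to a constant adversary. Each fixed adversary loses to a network that reads $s$ and replays the inputs which the discontinuous policy would use against it.

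\subsection{Double integrators, quadrotor and cart-pole}

In all three experiments of \cite{li}, $\cU$ is a symmetric box and $\cA=\cU/2$. Then $\cC=\cU/2$ and the summand condition holds.

Now take $\ddot q=u+a$ in $\R^m$ with $\cU=[-1,1]^m$. Let $\cA$ and $\cA^+$ be centered Euclidean balls of radii $0<\rho\le\rho^+<1$. All assumptions hold. Theorem \ref{thm:attain} and its proof, applied to $\cA^+$, give a strictly safe ball around the origin. Here $\cC=(1-\rho)\cU$, so (\ref{eq:criterion}) is equivalent to
\begin{equation}
\rho^+\ge\sqrt m\,\rho .
\end{equation}
The price of continuity is therefore exactly $\sqrt m$. For $m=2$, the same calculation shows that the planar quadrotor violates the criterion when its disturbance set is a disc, however small.

Finally, consider a cart-pole with a force on the cart and a disturbance torque on the pole. Then $\cU=[-1,1]\times\{0\}$ and $\cA=\{0\}\times[-\rho,\rho]$, so $\cC$ is empty for every $\rho>0$. Take any compact safe set, any $\rho^+\ge\rho$, and any set that is strictly safe against torques of size $\rho^+$. After suitable thin wires are added, all but an arbitrarily small volume of that set is still strictly safe. Yet no continuous policy keeps any state safe against torques of size $\rho$. The price of continuity is unbounded.

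\begin{remark}[limitation]
The criterion is a worst case over safe sets. A particular safe set may admit a good continuous policy when (\ref{eq:criterion}) fails. For mechanical systems the wires constrain positions and velocities jointly. The results concern guaranteed safety, and they give no quantitative lower bound on the failure rate under random disturbances. Theorem \ref{thm:attain} asserts that a network exists, not that training finds it.
\end{remark}

\section{Conclusion}

This paper has determined what continuous policies can guarantee, over all safe sets, in robust safe RL. They can cancel the disturbance and steer with the remaining input, and in the worst case they can do no more. Under the stated assumptions, they recover the strictly safe states of every safe set, up to arbitrarily small volume, exactly when the action sets satisfy the summand condition. Otherwise a method that aims at the maximal robust invariant set must be able to make discontinuous decisions at run time.

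\section*{APPENDIX}

Throughout, $M$ bounds $|F(x,u+a)|+1$ on $X\times\cU\times\cA^+$, and $L$ is a Lipschitz constant of $F(\cdot,u+a)$ on $X$. The \emph{polygon} of a discrete trajectory is its piecewise linear interpolation.

We use a standard compactness fact \cite{aubin}. Consider solutions in $X$, or polygons with nodes in $X$ and steps tending to zero, whose net inputs lie in a compact convex set $V$. Some subsequence converges, uniformly on bounded intervals, to a solution of $\dot\xi=F(\xi,v)$ with measurable $v(t)\in V$. In particular, $S_p(X)$ is compact.

\subsection{Local coordinates}

The set $E$ is closed. It has empty interior, since $\nu=0$ and $D\nu\ne0$ on $E$. Fix $\bar x\notin E$ and write $J(x)=[f(x)\ g(x)]$. Since $J(\bar x)$ is injective, there is a matrix $\Lambda$ with $\Lambda J(\bar x)=I_{m+1}$. Define
\[
(s(x),y(x))=\Lambda(x-\bar x)\in\R\times\R^m .
\]
At $\bar x$, the net input $v$ gives $\dot s=1$ and $\dot y=v$.

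The directions in Assumption \ref{as:width} form an open set, which contains a basis $e_1,\dots,e_m$. Let $u_i^+$ maximize and $u_i^-$ minimize $e_i\cdot u$ over $\cU$. There is a number $\omega_i$ such that
\[
e_i\cdot(u_i^-+a)<\omega_i<e_i\cdot(u_i^++a)\quad\text{for all }a\in\cA^+.
\]
Put $\lambda_i=e_i\cdot y-\omega_is$. By continuity, we can choose $R>0$ such that:
\begin{itemize}
\item on $\bar B(\bar x,2R)$, the matrix $\Lambda J$ is invertible and $\nabla s\cdot F(x,u+a)\ge1/2$ for all $u\in\cU$ and $a\in\cA^+$;
\item $(\bar x,R,s-\alpha,\lambda_i-\alpha')$ is a wire for all $\alpha,\alpha'\in\R$ and all $i$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:collapse}, first part}

Apply the following lemma once for each wire and take the smallest $\delta$. Its proof uses the method of control with a guide \cite{krasovskii}.

\begin{lemma}[passing one wire]
\label{lem:wire}
Let $K$ be strictly safe in $X$ against $\cA^+$ and disjoint from a wire $\Gamma$. For some $\delta>0$, it is strictly safe against $\cA^+$ in $\{x\in X\mid\dist(x,\Gamma)\ge\delta\}$.
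\end{lemma}

\emph{Proof.} Let $\varepsilon$ be a margin for $K$. Normalize $|\nabla\sigma|=|\nabla\lambda|=1$, and let $2\beta\in(0,M]$ be a lower bound for the left sides of (\ref{eq:wire}). Choose $\theta\in(0,\dist(K,\Gamma))$ so small that $D=8M\theta/\beta$ satisfies
\[
\theta+\frac D2\le\frac R2,\quad D\le\frac\varepsilon2,\quad LD\le\frac\varepsilon4,\quad\frac{2D}\varepsilon\le\frac R{4M}.
\]
Set $\delta=\beta\theta/(8M)$ and $\varepsilon'=\min\{\varepsilon/4,\beta,\delta,\theta/(2M)\}$. Let $\tau\le\varepsilon'$ and $|w_k|\le\varepsilon'$.

The controller maintains a guide $\tilde x_k$ with $\tilde x_0=x_0$. Let $\tilde u_k$ be the input of the original safe policy at $\tilde x_k$. After each step, let $\tilde x_{k+1}$ be the point nearest to $x_{k+1}$ in
\[
\bar B\big(\tilde x_k+\tau F(\tilde x_k,\tilde u_k+a_k),\,\tau\varepsilon\big).
\]
The guide follows (\ref{eq:perturbed}) under the original policy, so $\bar B(\tilde x_k,\varepsilon)\subseteq X$.

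Normally the controller applies $u_k=\tilde u_k$. When $\dist(x_k,\Gamma)\le\theta$ and no maneuver is running, it starts a maneuver of $\lceil3\theta/(\beta\tau)\rceil$ steps. The maneuver holds the input $u^+$ if $\lambda\ge0$ at its start, and $u^-$ otherwise. Its duration lies between $3\theta/\beta$ and $4\theta/\beta$. The following estimates hold together by induction on time.

\emph{Maneuvers are separated.} During a maneuver the state stays in $\bar B(\bar x,3R/2)$, and $\sigma$ grows at rate at least $\beta$. At its end $\sigma\ge2\theta$. For a further time $R/(2M)$ the state stays in $\bar B(\bar x,2R)$, so $\dist(x_k,\Gamma)\ge\sigma(x_k)\ge2\theta$. No maneuver starts in that time.

\emph{The wire is avoided.} The state just before a maneuver has distance greater than $\theta$ from $\Gamma$. So the maneuver starts at distance at least $\theta-M\tau\ge\theta/2$. After time $t$ in the maneuver, $|\lambda|\ge\beta t$. Hence
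\[
\dist(x_k,\Gamma)\ge\max\{\theta/2-Mt,\ \beta t\}\ge\frac{\beta\theta}{4M}=2\delta .
\]
Outside maneuvers the distance exceeds $\theta\ge2\delta$.

\emph{The guide stays close.} Let $d_k=|x_k-\tilde x_k|$. A maneuver step increases $d_k$ by at most $2M\tau$. So a maneuver that starts with $d_k=0$ keeps $d_k\le D$. In a normal step with $d_k\le D$,
\begin{align*}
d_{k+1}&\le\max\{0,\ d_k+\tau(Ld_k+\varepsilon'-\varepsilon)\}\\
&\le\max\{0,\ d_k-\tau\varepsilon/2\}.
\end{align*}
Thus $d_k$ returns to zero within time $2D/\varepsilon+\tau\le R/(2M)$, before the next maneuver.

It follows that $\bar B(x_k,\varepsilon/2)\subseteq X$ and $\dist(x_k,\Gamma)\ge2\delta$ for all $k$. This is strict safety with margin $\varepsilon'$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:collapse}, second part}

Suppose the claim fails for some $\eta$. Then for every $j$ there are $\delta_j>0$ and $\tau_j\le\min\{1/j,\delta_j/M\}$ such that $S_j=S_c^{\tau_j}(X_{j,\delta_j})$ is not contained in $S_p(X)+B(0,\eta)$. Every point of a polygon is within $M\tau_j/2<\delta_j$ of a node. So a polygon with nodes in $X_{j,\delta_j}$ misses $\Gamma_1,\dots,\Gamma_j$.

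Let $Z\subseteq X$ be the closed set of all subsequential limits of sequences $z_j\in S_j$. It contains a point outside $S_p(X)$. We obtain a contradiction by proving $Z\subseteq S_p(X)$.

\emph{Step 1: trajectories cannot branch outside $E$.} Let $z_j\in S_j$ tend to $\bar x\notin E$ along a subsequence. Fix a safe continuous policy from each $z_j$, and let $\xi_a^j$ be its polygon under the constant disturbance $a\in\cA$. We claim that, for fixed $a$, any limit of $\xi_a^j$ solves (\ref{eq:reduced}) on some interval $[0,t_0]$ with $t_0>0$.

Take a countable dense set $\cA_0\subseteq\cA$ containing the given disturbance. Along a further subsequence, $\xi_a^j\to\xi_a$ for every $a\in\cA_0$, where
\[
\dot\xi_a=F(\xi_a,v_a),\qquad v_a(t)\in\cU+a .
\]
Use the local coordinates at $\bar x$, and put $t_1=R/(4M)$. For large $j$, all polygons $\xi_a^j$ with $a\in\cA$ stay in $B(\bar x,R/2)$ on $[0,t_1]$, and $s$ grows along them at rate at least $1/2$. For $\alpha\in[0,t_1/4]$, let $t_a(\alpha)$ and $p_a(\alpha)$ be the time and the point at which $\xi_a$ meets $\{s=\alpha\}$.

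Suppose that for some $\alpha>0$, some $i$ and some $a,a'\in\cA_0$,
\[
\lambda_i(p_a(\alpha))<\alpha'<\lambda_i(p_{a'}(\alpha)).
\]
By density, our sequence contains a wire $\Gamma_l$, with functions $\sigma$ and $\lambda$, as close as we wish to $(\bar x,R,s-\alpha,\lambda_i-\alpha')$. Choose it so close that its ball contains $B(\bar x,R/2)$ and the following hold for all large $j$.
\begin{itemize}
\item For every $a''\in\cA$, the function $\sigma(\xi^j_{a''}(t))$ is negative at $t=0$ and positive at $t=t_1$. It is strictly increasing by (\ref{eq:wire}), so it has a unique zero.
\item At that zero, $\lambda$ is negative for $a''=a$ and positive for $a''=a'$.
\end{itemize}
Fix such a $j\ge l$. The policy is continuous, so the crossing point depends continuously on $a''$. By the intermediate value theorem, $\lambda$ vanishes there for some $a''$ on the segment from $a$ to $a'$. That polygon meets $\Gamma_l$, which is impossible.

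Since the $e_i$ form a basis, $\psi(\alpha)=y(p_a(\alpha))$ is therefore the same Lipschitz function for all $a\in\cA_0$. Differentiating $\Lambda(p_a(\alpha)-\bar x)=(\alpha,\psi(\alpha))$ gives, almost everywhere,
\begin{align*}
t_a'\begin{bmatrix}1\\v_a\end{bmatrix}&=(\Lambda J(p_a))^{-1}\begin{bmatrix}1\\\psi'\end{bmatrix},\\
p_a'&=J(p_a)(\Lambda J(p_a))^{-1}\begin{bmatrix}1\\\psi'\end{bmatrix}.
\end{align*}
The second equation is Lipschitz in $p_a$, and $p_a(0)=\bar x$. By uniqueness, $p_a$ does not depend on $a$. By the first equation, neither does $t_a$. Hence all $\xi_a$ coincide on an interval $[0,t_0]$.

Because $g$ is injective, the inputs $v_a$ also coincide almost everywhere there. Their common value lies in $\cU+a$ for every $a\in\cA_0$. Since $\cU$ is closed, it lies in $\cC$. This proves the claim.

\emph{Step 2: limit trajectories use inputs in $\cC$ outside $E$.} Let $z\in Z$ and $a\in\cA$. Take $z_j\in S_j$ tending to $z$ along a subsequence, and let $\xi$ be a limit of the corresponding polygons $\xi_a^j$ on $[0,\infty)$. Its input satisfies $v(t)\in\cU+a$.

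A safe continuous policy remains safe and continuous when it is restarted after a fixed history. So all nodes of $\xi_a^j$ lie in $S_j$, and $\xi$ stays in $Z$. If $\xi(t)\notin E$, apply Step 1 to the policies restarted at step $\lfloor t/\tau_j\rfloor$. It gives $v\in\cC$ almost everywhere on a right neighborhood of $t$. By the Lebesgue density theorem,
\begin{equation}
\label{eq:inC}
v(t)\in\cC\quad\text{for almost all }t\text{ with }\xi(t)\notin E.
\end{equation}

\emph{Step 3: $Z$ is viable for the reduced system.} We show that from each $z\in Z$ some solution of (\ref{eq:reduced}) stays in $Z$ for a positive time. For $z\notin E$ this follows from (\ref{eq:inC}).

For $z\in E$, let $c_0$ be the unique vector with $F(z,c_0)=0$. If $c_0\in\cC$, use the constant solution. Otherwise choose $a\in\cA$ with $c_0\notin\cU+a$, and take $\xi$ from Step 2. Then $0\notin F(x,\cU+a)$ for $x$ near $z$, so $\dot\xi(t)\ne0$ for almost all small $t$.

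On the other hand, at almost every time with $\xi(t)\in E$ we have $D\nu(\xi)\dot\xi=0$, because $\nu\circ\xi$ vanishes at those times. We also have $\dot\xi\in\operatorname{range}g(\xi)$ there. Assumption \ref{as:drift} then gives $\dot\xi=0$. Hence $\xi(t)\notin E$ for almost all small $t$, and (\ref{eq:inC}) applies.

Since $Z$ is closed and velocities are bounded, a maximal solution of (\ref{eq:reduced}) in $Z$ is defined for all time. Thus $Z\subseteq S_p(X)$, a contradiction. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:attain}}

The construction is in the spirit of patchy feedback \cite{ancona} and funnel composition \cite{burridge}. We give up a small volume at each patch in exchange for smoothness.

Call $\Omega=\{b\ge0\}$ \emph{certified} if $b$ is smooth, $\Omega$ is a compact subset of $\inte X$, and at each zero of $b$ some $c\in\cC$ has $\nabla b\cdot F(x,c)>0$. A partition of unity then gives a smooth feedback $\kappa:\R^n\to\cC$ that satisfies this inequality at all zeros of $b$.

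Call an arc of (\ref{eq:reduced}) \emph{admissible} if it lies in $\inte X$ and its inputs lie in a compact subset of $\inte\cC$. By Assumption \ref{as:control}, the endpoint map is a submersion. The implicit function theorem gives the following property.

(O) If an admissible arc of positive duration joins $p$ to $q$, then admissible arcs join all points near $p$ to all points near $q$.

\emph{Step 1: a certified set that is reachable from $K$.} Fix a state in $K$ and a solution $x(\cdot)$ as in the definition of $S_p^\circ(X)$. For some $t_j\to\infty$, the arcs $x(t_j+\cdot)$ converge on $[0,1]$ to an admissible arc. By (O), for large $j$ and $l$ with $t_l>t_j+1$, we can join $x(t_l)$ to $x(t_j+1)$. This gives a closed admissible loop. Let its inputs lie in a compact convex set $\cC_1\subseteq\inte\cC$. Choose a compact convex set $\cC_2\subseteq\inte\cC$ with $\cC_1\subseteq\inte\cC_2$.

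Suppose first that $F(p,c)=0$ for some $p$ on the loop and some $c\in\cC_2$. Put $Y=\{p\}$. Its linearization is controllable, so a linear feedback makes $Y$ asymptotically stable.

Otherwise, near each point of the loop some linear functional is positive on $F(\cdot,\cC_2)$. By compactness there is $t_*>0$ such that all solutions near the loop with inputs in $\cC_2$ have nonzero velocity and are injective on intervals of length $t_*$. The loop therefore has a closed subarc of least positive duration $T$, and this subarc is a simple closed curve.

Approximate its input in $L^1$ by smooth $T$-periodic inputs with values in $\cC_1$. Choose $n$ smooth variations, compactly supported in $(0,T)$, on whose span the original endpoint map has invertible derivative. By invariance of the Brouwer degree, a small combination of them closes the approximating arc at the same base point. We obtain a smooth periodic orbit $Y$ with inputs in $\cC_2$, arbitrarily close to the simple curve. It is embedded: times within $t_*$ of each other on the circle give distinct points by the choice of $t_*$, and the other pairs do so by uniform closeness.

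Extend the input on $Y$ to a smooth feedback nearby. The linearization modulo the tangent of $Y$ is a quotient of a controllable system, so it is a controllable periodic linear system. Such a system is exponentially stabilized by a periodic gain \cite{brunovsky}, which may be taken smooth. Adding this gain times the normal displacement makes $Y$ asymptotically stable.

In both cases the feedback takes values in $\cC$ near $Y$. An asymptotically stable compact invariant set of a smooth vector field has a smooth strict Lyapunov function \cite{wilson}. So $Y$ has arbitrarily small certified neighborhoods.

By (O), the states that can be joined to $Y$ by admissible arcs form an open set. Finitely many sets $Y$ therefore serve all of $K$. If two of them meet, one can be discarded, since the other is reachable along it. The union of small disjoint certified neighborhoods of the remaining sets is a certified set $\Omega_0$. Its interior can be reached from every state of $K$ within $\inte X$.

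\emph{Step 2: enlarging the certified set.} Let $c_1,c_2,\dots$ list a countable dense subset of $\cC$, each element infinitely often. Put $O_0=\inte\Omega_0$. Let $O_j$ be the set of states that the constant input $c_j$ leads into $O_{j-1}$, in some time $t\ge0$, within $\inte X$. These sets are open and increasing. Approximating inputs by step functions shows that their union contains $K$, so some $O_j$ contains $K$.

We prove by induction that each $O_j$ is covered, up to arbitrarily small volume, by a certified set. This is clear for $j=0$. Let $j\ge1$ and $\eta'>0$, and let $\phi_t$ be the flow of $F(\cdot,c_j)$. Finitely many rational times suffice to bring all of $O_j$, except for volume $\eta'$, into $O_{j-1}$. At these times $\phi_{-t}$ has bounded Jacobian along arcs in $X$. So if a certified set $\Omega=\{b\ge0\}$ covers $O_{j-1}$ well enough, then all of $O_j$, except for volume $2\eta'$, reaches $\Omega$ under $c_j$ within $\inte X$.

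States whose trajectory meets $\partial\Omega$ tangentially are critical values of the map $(t,p)\mapsto\phi_{-t}(p)$, $p\in\partial\Omega$. By Sard's theorem they form a null set, which we discard.

Let $\chi:\R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[0,\infty)$. With $\kappa$ the feedback of $\Omega$, define
\[
\kappa_\theta=\chi(b/\theta)\,\kappa+(1-\chi(b/\theta))\,c_j .
\]
Consider a remaining state outside $\Omega$, and the point where its $c_j$-trajectory first meets $\Omega$. Near that point both $\kappa$ and $c_j$ increase $b$ at a rate bounded below, and so does $\kappa_\theta$. For small $\theta$, the $\kappa_\theta$-trajectory agrees with the $c_j$-trajectory until it is arbitrarily close to that point. It therefore reaches $\Omega$ within $\inte X$ for all small $\theta$. Fix $\theta$ so that all of $O_j$, except for volume $3\eta'$, reaches $\Omega$ in this way.

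Multiply $F(x,\kappa_\theta(x))$ by a smooth nonnegative function that is positive exactly on $\inte X$. The resulting flow $\Phi_t$ is complete and preserves $\inte X$. The sets
\[
\Phi_{-t}(\Omega)=\{b\circ\Phi_t\ge0\}
\]
are certified, because the derivative of $b\circ\Phi_t$ along the flow is positive at its zeros. They increase with $t$ and exhaust the states that reach $\Omega$ within $\inte X$. For large $t$ they cover $O_j$ up to volume $4\eta'$. This completes the induction.

\emph{Step 3: the network.} Take a certified set $\Omega=\{b\ge0\}$ with $\vol(K\setminus\Omega)<\eta$. At a zero $x$ of $b$, let $a^*$ minimize $\nabla b(x)\cdot g(x)a$ over $\cA$. Then $u=\kappa(x)-a^*$ lies in $\cU$, and
\begin{equation}
\label{eq:inward}
\min_{a\in\cA}\nabla b(x)\cdot F(x,u+a)>0 .
\end{equation}
Condition (\ref{eq:inward}) is open in $(x,u)$ and convex in $u$. A partition of unity gives a continuous $\cU$-valued feedback that satisfies it at all zeros of $b$.

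Interpolate this feedback linearly on a fine triangulation of a cube containing $X$, and extend it by clipping the state to the cube. The result $\pi$ takes values in $\cU$ and still satisfies (\ref{eq:inward}). It is continuous and piecewise affine with finitely many pieces, so it is a ReLU network \cite{arora}.

By compactness, for some $\gamma>0$ the left side of (\ref{eq:inward}) with $u=\pi(x)$ is at least $2\gamma$ on $\{0\le b\le\gamma\}$. For small $\tau$ and small perturbations, Taylor's formula gives $b(x_{k+1})\ge b(x_k)+\gamma\tau$ on this set. Elsewhere in $\Omega$, we have $b(x_{k+1})\ge\gamma-O(\tau)\ge0$. So $\Omega$ is invariant. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:criterion}}

\emph{First part.} Let $\varepsilon$ be a margin for $K$, and fix $c_*\in\inte\cC$. By (\ref{eq:criterion}), the adversary can answer each $u\in\cU$ with some $a\in\cA^+$ such that $c=u+a\in\cC$. Let it also apply $w=\theta g(x)(c_*-c)$, where $\theta\in(0,1)$ is so small that $|w|\le\varepsilon$ on $X$. The net input then lies in $(1-\theta)\cC+\theta c_*$, a compact convex subset of $\inte\cC$.

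The safe policy keeps $\bar B(x_k,\varepsilon)\subseteq X$ against this adversary. Letting $\tau\to0$ shows that $K\subseteq S_p^\circ(X)$. Theorem \ref{thm:attain} completes the proof.

\emph{Second part.} We first find a compact set $X_1\subseteq X$ and a closed ball $K_0$ that is strictly safe in $X_1$ against $\cA^+$ and disjoint from $S_p(X_1)$. If $\cC$ is empty, take $X_1=X$ and the given ball.

Otherwise, separate a point $u_0\in\cU$ from the compact convex set $\cC-\cA^+$. This gives $e\in\R^m$ and $\omega\in\R$ with
\[
e\cdot c<\omega<e\cdot(u_0+a)\quad\text{for all }c\in\cC,\ a\in\cA^+.
\]
Choose $\bar x\notin E$ in the interior of the given ball. In the local coordinates at $\bar x$, put $\ell=e\cdot y-\omega s$. There are $\gamma>0$ and a strictly safe closed ball $B_0\subseteq B(\bar x,R)$, centered at $\bar x$, on which
\[
\nabla\ell\cdot F(x,c)\le-\gamma,\qquad\nabla\ell\cdot F(x,u_0+a)\ge\gamma
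\]
for all $c\in\cC$ and $a\in\cA^+$.

Let $K_1=B_0\cap\{s\ge s_0\}$. Take $s_0>0$ so small that the input $u_0$ brings every state near $\bar x$ into $K_1$ without leaving $B_0$, for all disturbances, small steps and small perturbations. The wire $(\bar x,R,s,\lambda_1)$ contains $\bar x$ and misses $K_1$. By Lemma \ref{lem:wire}, $K_1$ is strictly safe in $X\setminus B(\bar x,\delta)$ for some $\delta>0$. We may assume $B(\bar x,\delta)\subseteq B_0$. Put $r=\gamma\delta/(4M)$ and
\[
X_1=X\setminus\{x\in B(\bar x,\delta)\mid\ell(x)<-r\}.
\]
Let $K_0\subseteq B(\bar x,\delta/2)$ be a sufficiently small closed ball around $\bar x$, on which $|\ell|<r/2$.

From $K_0$, the input $u_0$ keeps $\ell>-r/2$ until the state enters $K_1$. The safe policy for $K_1$ then takes over. So $K_0$ is strictly safe in $X_1$. In contrast, consider a solution of (\ref{eq:reduced}) from $K_0$ that stays in $X$. At time $\delta/(2M)$ it lies in $B(\bar x,\delta)$ and has $\ell<r/2-2r<-r$, so it has left $X_1$. Hence $K_0\cap S_p(X_1)=\emptyset$.

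In both cases, compactness gives $\eta>0$ such that $K_0$ misses $S_p(X_1)+B(0,\eta)$. Take $N$ from the second part of Theorem \ref{thm:collapse}, applied to $X_1$. Let $K\subseteq K_0$ be a closed ball that misses the first $N$ wires. By the first part of that theorem, $K$ is strictly safe in $X'=(X_1)_{N,\delta'}$ for some $\delta'>0$. By (\ref{eq:collapse}), $K\cap S_c^\tau(X')=\emptyset$ for all sufficiently small $\tau$. \hfill$\square$

\end{document}
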